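# Inverse elastic scattering with phaseless far field data: uniqueness without an artificial rigid body

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the determination of a planar rigid body from moduli of elastic far field patterns at one frequency. The incident field is a plane wave superposed with a point source of fixed position and polarization. Ji and Liu proved uniqueness for such data after placing an artificial rigid body beside the unknown one. They used all four pairs of incident and observed wave types, ten or fourteen intensity functions in total, and conjectured that the artificial body is superfluous. We prove this conjecture and reduce the data to any one pair of wave types, mode conversion included, on arbitrarily small apertures. Any three strengths of the point source determine a Lipschitz body. Two strengths determine it among all Lipschitz bodies, for every choice of the first and almost every choice of the second. Neither result needs information on the size or position of the body. One nonzero strength suffices if the body lies in a known disk of radius $R$ and the source is more than $3R$ from its center.

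**Keywords:** elastic scattering, phaseless data, rigid body, uniqueness, phase retrieval.

**AMS subject classifications:** 35R30, 35P25, 74J25, 74B05

## 1. Introduction

Locating an inclusion from the elastic waves it scatters is a basic task in seismology and nondestructive testing. Since both the incident and the observed wave can be compressional or shear, the far field has four scalar components in the plane. We call them *channels*. When phases are measured, uniqueness at one frequency is well understood. Hähner and Hsiao [5] used the whole far field. Gintides and Sini [4], Hu, Kirsch and Sini [6], and Kar and Sini [11] showed that one channel is enough, the last for Lipschitz obstacles in three dimensions.

Often only intensities are available. The far field intensity for a plane wave does not change when the obstacle is translated, so some interference is needed. In acoustics, uniqueness has been obtained from pairs of plane waves [17], from pairs of point sources [16], and with a known reference obstacle [10, 18]. For elastic waves, an iterative method with a reference ball is given in [3], and later numerical work is reviewed in [19].

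The closest earlier work is that of Ji and Liu [9]. They superpose plane waves with one point source of strength $\tau$ and add a known rigid body $D$. Their Theorem 3.6 (arXiv numbering) uses three noncollinear strengths in all four channels, together with the two intensities produced by the point source alone. Their Theorem 3.8 replaces the three strengths by $0$ and a real $\tau_1\neq0$. It requires a disk containing the unknown body, a convex $D$ outside that disk, and a condition on the eigenvalues of $D$. They conjecture that $D$ can be removed, and their numerical schemes already use one channel and no $D$. We know of no earlier proof of this conjecture.

In this paper there is no artificial body, and only one arbitrary channel is measured. We prove uniqueness from

- any three strengths, where the point source alone counts as $\tau=\infty$ (Theorem 3.3);
- two strengths, the first arbitrary and the second outside a null set that does not depend on the competing body (Theorem 3.4);
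- any two finite strengths, or a single nonzero one, under explicit geometric conditions (Theorem 3.5).

The proofs in [9] remove an unknown phase factor by reciprocity and by the boundary condition on $D$. We have neither tool, because reciprocity exchanges the two mode-converted channels. We show instead that one channel determines the body even after multiplication by, and addition of, unknown functions of the observation direction (Theorem 3.2). With two strengths there is a further difficulty, since the modulus of the reference wave is unknown too. It is resolved by a result on conics everywhere tangent to a holomorphic curve (Lemma 4.3).

These two results are the new ingredients. We also use singular sources as in Isakov [8] and Kirsch and Kress [12], exponentially growing solutions as in Ikehata [7], and the fact, exploited in [11], that compressional and shear singularities agree to leading order. The use of the spectrum of the far field operator to exclude a conjugate solution comes from Xu, Zhang and Zhang [17]. The single-strength result adapts the separation argument of off-axis holography [14]; see also Novikov and Sivkin [15].

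Section 2 sets up the scattering problem and collects its basic properties. Section 3 contains the uniqueness theorems. The two phase retrieval lemmas they require are proved independently in Section 4.

## 2. Elastic scattering problems

We first fix notation. For $\mathbf x=(x_1,x_2)^T$ put $x=x_1+ix_2$, and let $\partial,\bar\partial$ be the Wirtinger derivatives. Dot products and the pairing $\langle\cdot,\cdot\rangle$ are bilinear. We regard the unit circle $\mathbb S$ as a subset of $\mathbb C^*=\mathbb C\setminus\{0\}$, and write $\zeta$ for the observation direction $\hat{\mathbf x}$ and $\eta$ for the incident direction.

Let $\operatorname{grad}_p=(\partial_1,\partial_2)^T$ and $\operatorname{grad}_s=(-\partial_2,\partial_1)^T$, and let $\operatorname{div}_p,\operatorname{div}_s$ be the corresponding row operators. With $\mathbf n=(1,i)^T$, $\epsilon_p=1$ and $\epsilon_s=i$,
$$
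\operatorname{grad}_l=\bar\epsilon_l\,\mathbf n\,\partial+\epsilon_l\,\bar{\mathbf n}\,\bar\partial,\qquad l=p,s. \tag{2.1}
$$
The frequency $\omega>0$ and the Lamé constants, with $\mu>0$ and $\lambda+2\mu>0$, are fixed. Set
$$
\Delta^*=(\lambda+2\mu)\operatorname{grad}_p\operatorname{div}_p+\mu\operatorname{grad}_s\operatorname{div}_s,\qquad k_p=\frac{\omega}{\sqrt{\lambda+2\mu}},\qquad k_s=\frac{\omega}{\sqrt\mu}.
$$

A *body* is a nonempty bounded open Lipschitz set $\Omega\subset\mathbb R^2$ with connected exterior. It has finitely many components, each simply connected. The norm of $H^1(\Omega)^2$ is written $\|\cdot\|_\Omega$.

### 2.1. Scattering of plane waves and point sources

For $\eta\in\mathbb C^*$ and $l=p,s$ define
$$
\psi_{l,\eta}(\mathbf x)=e^{\frac{ik_l}{2}(\eta\bar x+x/\eta)},\qquad
\mathbf p_l(\eta)=\tfrac12\big(\epsilon_l\eta\,\bar{\mathbf n}+\bar\epsilon_l\eta^{-1}\mathbf n\big),
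$$
$$
\mathbf e_l(\eta)=\mathbf p_l(\eta)\,\psi_{l,\eta}=(ik_l)^{-1}\operatorname{grad}_l\psi_{l,\eta}. \tag{2.2}
$$
For $\eta\in\mathbb S$ these are the usual compressional and shear plane waves, and $\overline{\mathbf e_l(\eta)}=-\mathbf e_l(-\eta)$. Let $\Phi_k=\frac i4H_0^{(1)}(k|\cdot|)$. The radiating fundamental solution of $-(\Delta^*+\omega^2)$ is
$$
\boldsymbol\Phi=\mu^{-1}\Phi_{k_s}\mathbb I+\omega^{-2}\nabla\nabla^T(\Phi_{k_s}-\Phi_{k_p}).
$$
As in [9], far fields are normalized so that the pattern of type $l$ of $\boldsymbol\Phi(\cdot-\mathbf y)\mathbf q$ is $(\mathbf q\cdot\mathbf p_l(\zeta))e^{-ik_l\hat{\mathbf x}\cdot\mathbf y}$.

We use the standard well-posedness of the direct problem; see [9, Section 2.1] and the references there. For each boundary value in $H^{1/2}(\partial\Omega)^2$, the equation $(\Delta^*+\omega^2)\mathbf u=0$ has exactly one exterior $H^1_{loc}$ solution satisfying Kupradze's radiation condition, and it depends continuously on the boundary value.

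Extend $\mathbf f\in H^1(\Omega)^2$ by the exterior solution with the same trace, and call the result $E\mathbf f$. Then
$$
T\mathbf f:=-(\Delta^*+\omega^2)E\mathbf f\in H^{-1}(\mathbb R^2)^2
$$
is supported in $\overline\Omega$, and $E\mathbf f=\boldsymbol\Phi*T\mathbf f$. If $\mathbf f$ is an incident field, the field scattered by the rigid body is $-E\mathbf f$. Define the bounded bilinear form
$$
t_\Omega(\mathbf f,\mathbf g)=\langle T\mathbf f,\mathbf g\rangle,\qquad \mathbf f,\mathbf g\in H^1(\Omega)^2 .
$$
Since $\Omega$ is Lipschitz, any $H^1_{loc}$ extension of $\mathbf g$ may be used here. The choice $\boldsymbol\Phi*T\mathbf g$ shows that $t_\Omega$ is symmetric.

The far field of type $n$ generated by a plane wave of type $m$ is therefore
$$
u_{\Omega,mn}(\zeta,\eta)=t_\Omega\big(\mathbf e_m(\eta),\mathbf e_n(-\zeta)\big). \tag{2.3}
$$
This function is holomorphic on $\mathbb C^*\times\mathbb C^*$. **Throughout the paper one channel $(m,n)\in\{p,s\}^2$ is fixed**, and we write $u_\Omega=u_{\Omega,mn}$.

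Fix a source point $\mathbf z\notin\overline\Omega$ and a real unit polarization $\mathbf q$. The point source $\boldsymbol\Phi(\cdot-\mathbf z)\mathbf q$ and the wave scattered from it have the combined far field of type $n$
$$
v_\Omega=v_0+v_\Omega^{sc},\qquad v_0(\zeta)=(\mathbf q\cdot\mathbf p_n(\zeta))e^{-ik_n\hat{\mathbf x}\cdot\mathbf z},\qquad
v^{sc}_\Omega(\zeta)=t_\Omega\big(\boldsymbol\Phi(\cdot-\mathbf z)\mathbf q,\mathbf e_n(-\zeta)\big).
$$
Put
$$
w_{\Omega,\tau}(\zeta,\eta)=u_\Omega(\zeta,\eta)+\tau v_\Omega(\zeta)\quad(\tau\in\mathbb C),\qquad w_{\Omega,\infty}=v_\Omega .
$$
Let $\Gamma,\Gamma'\subset\mathbb S$ be any two infinite sets, for instance short arcs.

**Inverse problem.** *Given a finite set $\mathcal T\subset\mathbb C\cup\{\infty\}$, recover $\Omega$ from*
$$
|w_{\Omega,\tau}(\zeta,\eta)|,\qquad \zeta\in\Gamma,\quad\eta\in\Gamma',\quad\tau\in\mathcal T. \tag{2.4}
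$$

The function $|w_{\Omega,\tau}|^2$ is real analytic. By the identity theorem in each variable, we may and do take $\Gamma=\Gamma'=\mathbb S$.

### 2.2. Properties of the far field patterns

Call a bounded bilinear form $t$ on $H^1(\Omega)^2$ *admissible* if
$$
\operatorname{Im}t(\mathbf f_j,\bar{\mathbf f}_j)\to0\quad\text{and}\quad\liminf\operatorname{Re}t(\mathbf f_j,\bar{\mathbf f}_j)>0
$$
whenever $\|\mathbf f_j\|_\Omega=1$ and $\mathbf f_j\to0$ in $L^2(\Omega)^2$. We shall use this as follows. Suppose that $\boldsymbol\sigma_j\ne0$ and
$$
\|\boldsymbol\sigma_j\|_{L^2(\Omega)}+\|\mathbf f_j-\boldsymbol\sigma_j\|_\Omega+\|\mathbf g_j-\bar{\boldsymbol\sigma}_j\|_\Omega=o(\|\boldsymbol\sigma_j\|_\Omega). \tag{2.5}
$$
Then, for some $c>0$ and all large $j$,
$$
|t(\mathbf f_j,\mathbf g_j)|\ge c\|\boldsymbol\sigma_j\|_\Omega^2,\qquad\text{and}\qquad\arg t(\mathbf f_j,\mathbf g_j)\to0 . \tag{2.6}
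$$

**Lemma 2.1.** *The forms $t_\Omega$ and $\bar t_\Omega(\mathbf f,\mathbf g):=\overline{t_\Omega(\bar{\mathbf f},\bar{\mathbf g})}$ are admissible.*

*Proof.* A sequence $\mathbf f_j$ as in the definition tends weakly to zero in $H^1$. Take a real $\chi\in C_c^\infty(\mathbb R^2)$ equal to one near $\overline\Omega$, and put $\mathbf h_j=\chi E\mathbf f_j$. Then $\mathbf h_j\to0$ in $L^2$, while $-\Delta^*\mathbf h_j-T\mathbf f_j$ is bounded in $L^2$. Hence
$$
t_\Omega(\mathbf f_j,\bar{\mathbf f}_j)=\langle T\mathbf f_j,\bar{\mathbf h}_j\rangle
=(\lambda+2\mu)\|\operatorname{div}_p\mathbf h_j\|_{L^2}^2+\mu\|\operatorname{div}_s\mathbf h_j\|_{L^2}^2+o(1).
$$
The two squared norms add up to $\|\nabla\mathbf h_j\|^2_{L^2(\mathbb R^2)}\ge1-o(1)$. This proves the claim for $t_\Omega$. Applying it to $\bar{\mathbf f}_j$ gives the claim for $\bar t_\Omega$. ∎

We define the *pattern* of any admissible form by the right side of (2.3). For $\eta\in\mathbb S$ we have $\overline{\mathbf e_l(\eta)(-\mathbf x)}=\mathbf e_l(\eta)(\mathbf x)$. Since $\Delta^*$ commutes with $\mathbf x\mapsto-\mathbf x$, it follows that
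$$
\overline{u_\Omega}\ \text{ is the pattern of }\ \bar t_{-\Omega}\ \text{ on }\mathbb S\times\mathbb S. \tag{2.7}
$$

Let $c_l=k_l/(\omega\sqrt{8\pi})$, and let $\Pi_p,\Pi_s$ be the coordinate projections of $L^2(\mathbb S)^2$. The far field operator $F$ is the compact operator whose block $\Pi_{l'}F\Pi_l$ has kernel $c_lc_{l'}u_{\Omega,ll'}$. Its normality is known [1]. We include a proof in our normalization.

**Lemma 2.2.** *The operator $F$ is normal, $F-F^*=2iF^*F$, and only finitely many eigenvalues of $F$ have positive real part.*

*Proof.* Put $Hg=\sum_lc_l\int_{\mathbb S}\mathbf e_l(\eta)g_l(\eta)\,ds(\eta)$. Then $(Fg,h)=-t_\Omega(Hg,\overline{Hh})$. The plane wave representation of $J_0$ gives
$$
\operatorname{Im}\boldsymbol\Phi(\mathbf x-\mathbf y)=\sum_lc_l^2\int_{\mathbb S}\overline{\mathbf e_l(\eta)(\mathbf x)}\;\mathbf e_l(\eta)(\mathbf y)^T\,ds(\eta).
$$
Consequently
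$$
((F-F^*)g,h)=\big\langle THg,(\boldsymbol\Phi-\bar{\boldsymbol\Phi})*\overline{THh}\big\rangle=2i(Fg,Fh).
$$
Thus $\mathrm{Id}+2iF$ is an isometry. It is unitary because $F$ is compact, so $F$ is normal.

If the last assertion failed, we would have $\operatorname{Re}(Fg,g)>0$ for all nonzero $g$ in an infinite-dimensional space. The map $H$ would be injective on that space, and $\operatorname{Re}t_\Omega(\mathbf f,\bar{\mathbf f})\le0$ on its image. An $H^1$-orthonormal sequence in the image contradicts Lemma 2.1. ∎

For a compact set $L$, let $\mathcal F_k(L)$ consist of the functions $\hat{\mathbf x}\mapsto\langle\nu,e^{-ik\hat{\mathbf x}\cdot\mathbf y}\rangle$ on $\mathbb S$, where $\nu$ is a scalar distribution supported in $L$. Convolution and reflection give
$$
\mathcal F_k(L)\,\mathcal F_k(L')\subset\mathcal F_k(L+L'),\qquad \{\bar f:f\in\mathcal F_k(L)\}=\mathcal F_k(-L).
$$
Moreover, $\mathcal F_k(\{0\})$ is the space of trigonometric polynomials. Therefore
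$$
u_\Omega(\cdot,\eta),\ v_\Omega^{sc}\in\mathcal F_{k_n}(\overline\Omega),\qquad v_0\in\mathcal F_{k_n}(\{\mathbf z\}),\qquad u_\Omega(\zeta,\cdot)\in\mathcal F_{k_m}(-\overline\Omega). \tag{2.8}
$$

The next two lemmas are standard consequences of Rellich's lemma [2]: a radiating solution of the Helmholtz equation with zero far field vanishes in any connected exterior domain on which it is defined. For the first, see also [13].

**Lemma 2.3.** *If $L_1,L_2$ are disjoint compact sets and $\mathbb R^2\setminus(L_1\cup L_2)$ is connected, then $\mathcal F_k(L_1)\cap\mathcal F_k(L_2)=\{0\}$.*

*Proof.* Let $\nu_1,\nu_2$, supported in $L_1,L_2$, represent the same function. The fields $\Phi_k*\nu_j$ agree outside $L_1\cup L_2$. Together they define an entire radiating solution, which must vanish. ∎

In particular $v_\Omega\not\equiv0$, so $v_\Omega$ has only finitely many zeros on $\mathbb S$.

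**Lemma 2.4.** *Finite linear combinations of scalar plane waves of wave number $k$ approximate*

*(a) every solution of $(\Delta+k^2)\psi=0$ near a compact set $L$ with connected complement, uniformly on $L$ with any prescribed number of derivatives;*

*(b) every solution $\psi\in H^2(\Omega)$ in a body $\Omega$, in the norm of $H^2(\Omega)$.*

*Proof.* A continuous functional in either setting defines a distribution $\nu$ supported in $L$. In (b), $L=\overline\Omega$ and $\nu\in H^{-2}$. If $\nu$ annihilates all plane waves, then $h=\Phi_k*\nu$ is supported in $L$. Hence
$$
\langle\nu,\psi\rangle=-\langle h,(\Delta+k^2)\psi\rangle=0 .
$$
In (b) we use here any $H^2$ extension of $\psi$, together with $h\in L^2$ and the fact that $\partial\Omega$ has zero area. The Hahn–Banach theorem finishes the proof. ∎

Let $\mathcal O$ be the algebra of holomorphic functions on $\mathbb C^*$ bounded by $Ce^{C(|\zeta|+1/|\zeta|)}$ for some $C$. Every pattern belongs to $\mathcal O$ in each variable. We write $f^*(\zeta)=\overline{f(1/\bar\zeta)}$, so that $f^*=\bar f$ on $\mathbb S$. The following is a form of Hadamard's theorem.

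**Lemma 2.5.** *If a quotient of nonzero elements of $\mathcal O$ has finitely many zeros and poles, then it equals $R(\zeta)e^{\alpha\zeta+\beta/\zeta}$ with $R$ rational and $\alpha,\beta\in\mathbb C$.*

*Proof.* Write the quotient as $Re^h$, where the rational function $R$ accounts for the zeros, the poles and the winding number, and $h=\sum h_j\zeta^j$ is holomorphic on $\mathbb C^*$. Then $e^h=f/g$ with $f,g\in\mathcal O$.

The mean of $\log|f|$ on $|\zeta|=r$ is convex in $\log r$, hence at least $-C(1+|\log r|)$. With the upper bound on $f$, this shows that the mean of $\big|\log|f|\big|$ is $O(r+1/r)$. The same holds for $g$, so the mean of $|\operatorname{Re}h|$ is $O(r+1/r)$. Taking Fourier coefficients gives $h_jr^j+\bar h_{-j}r^{-j}=O(r+1/r)$. Thus $h_j=0$ for $|j|\ge2$. ∎

## 3. Uniqueness

### 3.1. Uniqueness with an unknown factor

For a pattern $u$ put $\tilde u(\zeta,\eta)=u(\zeta,\eta)-u(\zeta,1)$. This removes any additive function of $\zeta$. We first show that no channel is degenerate.

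**Lemma 3.1.** *Let $u$ be the pattern of an admissible form $t$ on a body $\Omega$. Then $\tilde u(\zeta,\cdot)\equiv0$ for only finitely many $\zeta\in\mathbb C^*$, and the functions $u(\zeta,\cdot)$, $\zeta\in\mathbb S$, span an infinite-dimensional space.*

*Proof.* Let $\mathcal X_l$ be the span of the fields $\mathbf e_l(\eta)$, $\eta\in\mathbb C^*$. These fields are linearly independent on $\Omega$. Both assertions follow once we show that
$$
\mathcal N=\{\mathbf g\in\mathcal X_n:\ t(\mathbf f,\mathbf g)=0\text{ for all }\mathbf f\in\mathcal X_m\}
$$
has finite dimension. For the first assertion, note that $\mathcal N$ contains a subspace of codimension at most one of the span of those $\mathbf e_n(-\zeta)$ with $\tilde u(\zeta,\cdot)\equiv0$.

Suppose that $\mathcal N$ contains an $H^1$-orthonormal sequence $\mathbf g_j$. Then $\bar{\mathbf g}_j=\operatorname{grad}_n\psi_j$, where $\psi_j=-k_n^{-2}\operatorname{div}_n\bar{\mathbf g}_j$ solves $(\Delta+k_n^2)\psi_j=0$. The $\psi_j$ tend to zero weakly in $H^2(\Omega)$, hence strongly in $H^1(\Omega)$.

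For $k\ge0$ let $V_k:L^2(\Omega)\to H^2(\Omega)$ be the bounded volume potential with $(\Delta+k^2)V_k=-\mathrm{Id}$. The function $h_j=\psi_j-k_n^2V_0\psi_j$ is harmonic, and $h_j-\psi_j\to0$ in $H^2$.

The components of $\Omega$ are simply connected. So there is a harmonic $h_j'\in H^2(\Omega)$, with mean zero on each component, such that $\operatorname{grad}_mh_j'=\operatorname{grad}_nh_j$. For $m\ne n$ it is, up to sign, a harmonic conjugate of $h_j$. Poincaré's inequality gives $h_j'\to0$ in $L^2$.

Now $\phi_j=h_j'+k_m^2V_{k_m}h_j'$ solves $(\Delta+k_m^2)\phi_j=0$, and $\|\operatorname{grad}_m\phi_j-\bar{\mathbf g}_j\|_\Omega\to0$. Lemma 2.4(b) yields $\mathbf f_j\in\mathcal X_m$ with $\|\mathbf f_j-\bar{\mathbf g}_j\|_\Omega\to0$. By (2.6) with $\boldsymbol\sigma_j=\bar{\mathbf g}_j$, we get $t(\mathbf f_j,\mathbf g_j)\ne0$ for large $j$. This contradicts $\mathbf g_j\in\mathcal N$. ∎

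**Theorem 3.2.** *Let $u_1,u_2$ be the patterns of admissible forms $t_1,t_2$ on bodies $\Omega_1,\Omega_2$. Suppose that $\tilde u_1(\zeta,\cdot)$ and $\tilde u_2(\zeta,\cdot)$ are linearly dependent for infinitely many $\zeta\in\mathbb S$. Then $\Omega_1=\Omega_2$. Moreover,*
$$
\tilde u_1(\zeta,\eta)=\rho(\zeta)\,\tilde u_2(\zeta,\eta), \tag{3.1}
$$
*where $\rho\not\equiv0$ is rational and $\arg\rho\to0$ along some ray to infinity.*

*Proof.* By Lemma 3.1 there is $\eta_0$ with $\tilde u_2(\cdot,\eta_0)\not\equiv0$. For each $\eta$, the function
$$
\tilde u_1(\cdot,\eta)\tilde u_2(\cdot,\eta_0)-\tilde u_1(\cdot,\eta_0)\tilde u_2(\cdot,\eta)
$$
has infinitely many zeros on $\mathbb S$, so it vanishes. Thus (3.1) holds with $\rho=\tilde u_1(\cdot,\eta_0)/\tilde u_2(\cdot,\eta_0)$.

At a zero $\zeta$ of $\rho$ we have $\tilde u_1(\zeta,\cdot)\equiv0$, and at a pole we have $\tilde u_2(\zeta,\cdot)\equiv0$. Lemmas 3.1 and 2.5 give $\rho=R(\zeta)e^{\alpha\zeta+\beta/\zeta}$ with $R\not\equiv0$ rational.

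*Step 1: $\rho$ is rational.* Choose linearly independent points $\mathbf x^{(j)}\in\Omega_j$, $j=1,2$. Let $\xi\to\infty$ along any ray in the nonempty open sector where $\operatorname{Re}(\xi x^{(j)})>0$ for both $j$. For $\boldsymbol\sigma=\mathbf ne^{\xi x}$ we have
$$
\|\boldsymbol\sigma\|_{\Omega_j}\to\infty,\qquad \|\boldsymbol\sigma\|_{L^2(\Omega_j)}\le|\xi|^{-1}\|\boldsymbol\sigma\|_{\Omega_j}.
$$
Put $\eta=ik_m/(2\xi)$ and $\zeta=2i\bar\xi/k_n$. By (2.2),
$$
2\epsilon_m\eta\,\mathbf e_m(\eta)=e^{\xi x}\big(\mathbf n+O(|\xi|^{-1})\big),\qquad
-2\bar\epsilon_n\zeta^{-1}\mathbf e_n(-\zeta)=e^{\bar\xi\bar x}\big(\bar{\mathbf n}+O(|\xi|^{-1})\big),
$$
with errors measured in $C^1$ on bounded sets. Hence
$$
\mathbf f=2\epsilon_m\eta\,\big(\mathbf e_m(\eta)-\mathbf e_m(1)\big),\qquad \mathbf g=-2\bar\epsilon_n\zeta^{-1}\mathbf e_n(-\zeta)
$$
satisfy (2.5) on both bodies.

Since $\rho(\zeta)=t_1(\mathbf f,\mathbf g)/t_2(\mathbf f,\mathbf g)$, (2.6) shows that $\arg\rho(\zeta)\to0$ as $\zeta\to\infty$ along every ray of an open sector. The function $R/|R|$ converges along these rays. So $e^{i\operatorname{Im}(\alpha\zeta)}$ converges along each of them, which forces $\alpha=0$.

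Next take $\zeta=-ik_n/(2\xi)$ and $\eta=-2i\bar\xi/k_m$. This exchanges the roles of $\boldsymbol\sigma$ and $\bar{\boldsymbol\sigma}$, and the same argument with $\zeta\to0$ gives $\beta=0$.

*Step 2: the bodies coincide.* Write $\rho=P/Q$ with nonzero polynomials $P,Q$. The operator $\mathcal D=2ik_n^{-1}\bar\partial$ satisfies $\mathcal D\mathbf e_n(-\zeta)=\zeta\,\mathbf e_n(-\zeta)$. Also $\psi_{m,\eta}(0)=1$. So (3.1) implies
$$
t_1\big(\mathbf f,Q(\mathcal D)\mathbf g\big)=t_2\big(\mathbf f,P(\mathcal D)\mathbf g\big),\qquad
\mathbf f=\operatorname{grad}_m\big(\psi-\psi(0)\psi_{m,1}\big),\quad \mathbf g=\operatorname{grad}_n\phi, \tag{3.2}
$$
for all combinations $\psi,\phi$ of plane waves with wave numbers $k_m,k_n$, respectively.

Let $G$ be the unbounded component of $\mathbb R^2\setminus(\overline\Omega_1\cup\overline\Omega_2)$. By Lemma 2.4(a), (3.2) remains true when $\psi,\phi$ solve their Helmholtz equations near $(\mathbb R^2\setminus G)\cup\{0\}$.

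Assume that $\Omega_1\ne\Omega_2$. If $\partial G\subset\overline\Omega_j$, then $G$ is the whole connected exterior of $\Omega_j$. This cannot hold for both $j$. After exchanging the bodies, and $P$ with $Q$, if necessary, there is thus a point $\mathbf y^*\in(\partial G\cap\partial\Omega_1)\setminus\overline\Omega_2$. All nearby points of the Lipschitz boundary $\partial\Omega_1$ have the same property, so we can take $\mathbf y^*\ne0$.

Let $\mathbf y\in G$ tend to $\mathbf y^*$, and put $N=\deg Q+2$ and $\boldsymbol\sigma=\mathbf n(x-y)^{-N}$. The interior cone property and Fatou's lemma give $\|\boldsymbol\sigma\|_{\Omega_1}\to\infty$. Splitting the integral at $|x-y|=\varepsilon$ gives
$$
\|\boldsymbol\sigma\|_{L^2(\Omega_1)}\le\varepsilon\|\boldsymbol\sigma\|_{\Omega_1}+C_\varepsilon\qquad\text{for every }\varepsilon>0 .
$$
In (3.2) take
$$
\psi=\gamma\,\partial^{N-1}\Phi_{k_m}(\cdot-\mathbf y),\qquad \phi=\gamma'\,\bar\partial\Phi_{k_n}(\cdot-\mathbf y).
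$$
Recall that $\Phi_k+\frac1{2\pi}J_0(k|\cdot|)\log|\cdot|$ is smooth. By (2.1), the constants $\gamma,\gamma'$ can be chosen independently of $\mathbf y$ so that $\mathbf f-\boldsymbol\sigma$, $Q(\mathcal D)\mathbf g-\bar{\boldsymbol\sigma}$ and their first derivatives are $O(|x-y|^{-N})$ on $\Omega_1$. Here we use that $\psi(0)$ stays bounded, because $\mathbf y^*\ne0$.

The $H^1$ norms of these two differences are at most $C\|\boldsymbol\sigma\|_{L^2(\Omega_1)}$, so (2.5) holds on $\Omega_1$. By (2.6), the left side of (3.2) is unbounded. The right side is bounded because $\mathbf y^*\notin\overline\Omega_2$. This contradiction proves the theorem. ∎

### 3.2. Uniqueness with three strengths

From now on $u_j=u_{\Omega_j}$ and $v_j=v_{\Omega_j}$. Suppose that the data of $\Omega_1,\Omega_2$ agree for two finite strengths $\tau,\tau'$. Expanding the squared moduli and subtracting, we find that
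$$
\operatorname{Re}\Big[\overline{(\tau'-\tau)}\,\big(\bar v_1u_1-\bar v_2u_2\big)\Big]\quad\text{does not depend on }\eta\in\mathbb S. \tag{3.3}
$$

**Theorem 3.3.** *Let $\Omega_1,\Omega_2$ be bodies, let $\mathbf z\notin\overline\Omega_1\cup\overline\Omega_2$, and let $\mathcal T$ consist of any three distinct points of $\mathbb C\cup\{\infty\}$. If the data (2.4) of the two bodies agree, then $\Omega_1=\Omega_2$.*

*Proof.* If the strengths are finite and not collinear, (3.3) gives $\bar v_1\tilde u_1=\bar v_2\tilde u_2$. Since the $v_j$ have finitely many zeros on $\mathbb S$, Theorem 3.2 applies.

Otherwise, number the strengths so that $\tau_1,\tau_2$ are finite and $\tau_3$ is either $\infty$ or on the line through them. Put
$$
\delta=\tau_2-\tau_1,\qquad w_j=w_{\Omega_j,\tau_1},\qquad Z_j=w_j\,\overline{\delta v_j}.
$$
We have $|v_1|=|v_2|$. This is given if $\tau_3=\infty$. If $\tau_3$ is finite, it holds because the quadratic polynomials $r\mapsto|w_j+r\delta v_j|^2$ agree at three real points.

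Hence $Z_1$ and $Z_2$ have the same modulus and the same real part, that is, $(Z_1-Z_2)(Z_1-\bar Z_2)=0$. By real analyticity, one factor vanishes on all of $\mathbb S\times\mathbb S$. If $Z_1=Z_2$, Theorem 3.2 applies as before. We assume $Z_1=\bar Z_2$ and derive a contradiction.

By (2.7), Theorem 3.2 applies to $t_{\Omega_1}$ and $\bar t_{-\Omega_2}$. It gives $\Omega_2=-\Omega_1$. Off a finite subset of $\mathbb S$, its rational function $\rho=P/Q$ satisfies
$$
\rho=\frac{\delta v_2}{\overline{\delta v_1}}=\frac{\delta v_1}{\overline{\delta v_2}},\qquad w_1=\rho\,\bar w_2 .
$$
From $Q\delta v_1=P\bar\delta\bar v_2$ and (2.8) we obtain
$$
\delta Qv_0-\bar\delta P\bar v_0\in\mathcal F_{k_n}(\overline\Omega_1). \tag{3.4}
$$
If $\mathbf z\ne0$, Lemma 2.3 for the sets $\{\mathbf z\}$ and $\overline\Omega_1\cup\{-\mathbf z\}$ gives $Qv_0=0$, which is false.

So $\mathbf z=0$, and $v_0$ is real. Now (3.4) and Lemma 2.3 give $\rho=\delta/\bar\delta$. As $\arg\rho\to0$ along a ray, $\rho=1$. Thus $v_1=\bar v_2$ and $w_1=\bar w_2$. The last identity implies $(\tau_1-\bar\tau_1)v_0\in\mathcal F_{k_n}(\overline\Omega_1)$. Hence $\tau_1$ is real and $u_1=\bar u_2$.

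By (2.7) and the symmetry of $t_{\Omega_1}$, this means $u_{\Omega_1,mn}(\zeta,\eta)=\overline{u_{\Omega_1,nm}(\eta,\zeta)}$. For the far field operator of $\Omega_1$, Lemma 2.2 then gives
$$
2i\,\Pi_nF^*F\,\Pi_m=\Pi_n(F-F^*)\Pi_m=0 .
$$
If $m=n$, then $F\Pi_m=0$, contrary to Lemma 3.1.

If $m\ne n$, then $F^*F$ commutes with $\Pi_p$ and $\Pi_s$, so these projections preserve its eigenspaces. Every eigenvalue $\kappa$ of the normal operator $F$ satisfies $\operatorname{Im}\kappa=|\kappa|^2$. By the last assertion of Lemma 2.2, $F$ acts on $\ker(F^*F-r)$ as the scalar $-\sqrt{r-r^2}+ir$, except for finitely many eigenvalues $r>0$. The exceptional eigenspaces have finite dimension. Therefore $\Pi_nF\Pi_m$ has finite rank, again contrary to Lemma 3.1. ∎

### 3.3. Uniqueness with two strengths and with one

**Theorem 3.4.** *Let $\Omega_1$ be a body, $\mathbf z\notin\overline\Omega_1$ and $\tau_1\in\mathbb C$. There is a set $\mathcal E\subset\mathbb C$ of zero area with the following property. If $\tau_2\in\mathbb C\setminus\mathcal E$, and $\Omega_2$ is any body with $\mathbf z\notin\overline\Omega_2$ whose data (2.4) for $\mathcal T=\{\tau_1,\tau_2\}$ agree with those of $\Omega_1$, then $\Omega_2=\Omega_1$.*

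*Proof.* By Lemmas 2.3 and 3.1, there are distinct points $\zeta_1,\zeta_2,\ldots\in\mathbb S$ such that $v_1(\zeta_j)\ne0$ and
$$
U_j=\frac{u_1(\zeta_j,\cdot)}{v_1(\zeta_j)}+\tau_1\in\mathcal O
$$
is nonconstant. Let $\mathcal E_j$ be the null set that Lemma 4.3 assigns to $U_j$, and put
$$
\mathcal E=\tau_1+\Big(\{0\}\cup\bigcup_j\mathcal E_j\Big).
$$
This set does not depend on $\Omega_2$.

Let $\tau_2$ and $\Omega_2$ be as in the statement, and put $\delta=\tau_2-\tau_1$. Discard the finitely many $j$ with $v_2(\zeta_j)=0$. For each remaining $j$ choose $\gamma_j$ with $|\gamma_j|=1/|v_1(\zeta_j)|$ and $\ell_j:=\gamma_j\delta v_2(\zeta_j)>0$. The function $W_j=\gamma_jw_{\Omega_2,\tau_1}(\zeta_j,\cdot)$ satisfies
$$
|W_j|=|U_j|,\qquad|W_j+\ell_j|=|U_j+\delta|\qquad\text{on }\mathbb S .
$$
By Lemma 4.3, either $\ell_j=|\delta|$ or $W_j$ is an affine function of $U_j$.

The first alternative means $|v_1(\zeta_j)|=|v_2(\zeta_j)|$. If it occurs infinitely often, then $|v_1|\equiv|v_2|$, and Theorem 3.3 applies with $\mathcal T=\{\tau_1,\tau_2,\infty\}$. Otherwise $\tilde u_2(\zeta_j,\cdot)$ is a multiple of $\tilde u_1(\zeta_j,\cdot)$ for infinitely many $j$, and Theorem 3.2 applies. ∎

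Rough knowledge of the position removes the exceptional set and allows a further reduction. The origin plays a role here because it is the point at which all incident plane waves have phase zero. We write $2K-K=\{2\mathbf a-\mathbf b:\mathbf a,\mathbf b\in K\}$.

**Theorem 3.5.** *Let the bodies $\Omega_1,\Omega_2$ lie in a compact convex set $K$, and let $\mathbf z\notin\overline\Omega_1\cup\overline\Omega_2$. Equality of the data (2.4) implies $\Omega_1=\Omega_2$ in each of the following cases:*

*(a) $\mathcal T=\{\tau\}$ with $\tau\in\mathbb C^*$, and $\mathbf z\notin2K-K$;*

*(b) $\mathcal T=\{\tau\}$ with $\tau\in\mathbb C^*$, and $0\notin2K-K$;*

*(c) $\mathcal T$ consists of two distinct complex numbers, and $0\notin K$.*

*Proof.* (a) Fix $\eta$. Apply Lemma 4.1 with $\mathbf c=\mathbf z$, $g_1=g_2=\tau v_0$ and $f_j=u_j(\cdot,\eta)+\tau v^{sc}_{\Omega_j}$. It gives $f_1=f_2$. Since $\eta$ is arbitrary, $\tilde u_1=\tilde u_2$.

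(b) Fix $\zeta$. Apply Lemma 4.1 in the variable $\eta$ to the set $-K$, with $\mathbf c=0$, the constants $g_j=\tau v_j(\zeta)$ and $f_j=u_j(\zeta,\cdot)$. It gives $\bar v_1u_1=\bar v_2u_2$.

(c) Fix $\zeta$, and let $h\in\mathcal F_{k_m}(-K)$ be the function of $\eta$ in brackets in (3.3). Since $h+\bar h$ is constant, $h$ also belongs to $\mathcal F_{k_m}(L)$, where $L$ is the convex hull of $K\cup\{0\}$. The convex sets $-K$ and $L$ are disjoint. By Lemma 2.3, $h=0$, so $\bar v_1u_1=\bar v_2u_2$.

In each case Theorem 3.2 gives $\Omega_1=\Omega_2$. ∎

**Remark 3.6.** Theorem 3.3 proves the conjecture of [9] for the data of both Theorem 3.6 and Theorem 3.8 there. The latter data contain $\mathcal T=\{0,\tau_1,\infty\}$. The two obstacle reconstruction schemes in [9, Section 4.2] use the channel $(s,s)$, with strengths $\{0,\tau_1\}$ and with three strengths. Their data are covered by Theorems 3.4 and 3.3, respectively.

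If $K$ is a disk of radius $R$, then $2K-K$ is the concentric disk of radius $3R$. Thus, under the hypothesis $\Omega\subset B_R$ of [9, Theorem 3.8], one intensity function suffices whenever $|\mathbf z|>3R$. The condition $\tau\ne0$ is necessary, by translation invariance.

## 4. Phase retrieval

This section proves the two lemmas used above. It relies only on Section 2.

### 4.1. Retrieval from one intensity

The first lemma is the holographic separation argument [14, 15], with Lemma 2.3 in place of Fourier inversion.

**Lemma 4.1.** *Let $K$ be compact and convex, and let $\mathbf c\notin2K-K$. If $f_1,f_2\in\mathcal F_k(K)$, $g_1,g_2\in\mathcal F_k(\{\mathbf c\})$ and $|f_1+g_1|=|f_2+g_2|$, then $\bar g_1f_1=\bar g_2f_2$.*

*Proof.* The function $h=\bar g_1f_1-\bar g_2f_2$ lies in $\mathcal F_k(K-\mathbf c)$. By hypothesis,
$$
-h=\bar h+|f_1|^2-|f_2|^2+|g_1|^2-|g_2|^2\in\mathcal F_k(L),
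$$
where $L$ is the convex hull of $(\mathbf c-K)\cup(K-K)$.

Separating $\mathbf c$ from $2K-K$ gives a unit vector $\boldsymbol\theta$ with $\mathbf c\cdot\boldsymbol\theta>2\beta-\alpha$, where $[\alpha,\beta]=\{\mathbf x\cdot\boldsymbol\theta:\mathbf x\in K\}$. Then $\mathbf x\cdot\boldsymbol\theta<\alpha-\beta$ on $K-\mathbf c$, and $\mathbf x\cdot\boldsymbol\theta\ge\alpha-\beta$ on $L$. Lemma 2.3 gives $h=0$. ∎

**Remark 4.2.** The geometric condition in this lemma is sharp. Let $\mathbf c=2\mathbf a-\mathbf b$ with $\mathbf a,\mathbf b\in K$. Then the two functions
$$
e^{-ik\hat{\mathbf x}\cdot\mathbf c}+e^{-ik\hat{\mathbf x}\cdot\mathbf b}\pm ie^{-ik\hat{\mathbf x}\cdot\mathbf a}
$$
have the same modulus. We do not claim that they arise from rigid bodies.

### 4.2. Retrieval from two intensities

In the next lemma the distances from a moving point to two fixed points are known, but the distance $\ell$ between the fixed points is not.

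**Lemma 4.3.** *Let $U\in\mathcal O$ be nonconstant. There is a set $\mathcal E\subset\mathbb C$ of zero area with the following property. If $\delta\in\mathbb C\setminus\mathcal E$, $\ell>0$, $W$ is holomorphic on $\mathbb C^*$, and*
$$
|W|=|U|,\qquad|W+\ell|=|U+\delta|\qquad\text{on }\mathbb S, \tag{4.1}
$$
*then either $\ell=|\delta|$, or $W=AU+B$ with complex constants $A,B$.*

*Proof.* Put $X=(U+U^*)/2$, $Y=(U-U^*)/(2i)$ and $I=X^2+Y^2$. For $\mathbf a\in\mathbb R^3$ let
$$
\Lambda_{\mathbf a}=a_1X+a_2Y+a_3,\qquad f_{\mathbf a}=I-\Lambda_{\mathbf a}^2 .
$$
By (4.1), $\operatorname{Re}W=\Lambda_{\mathbf a}$ on $\mathbb S$, where $a_1+ia_2=\delta/\ell$ and $a_3=(|\delta|^2-\ell^2)/(2\ell)$. With $M=(W-W^*)/(2i)$ we obtain
$$
W=\Lambda_{\mathbf a}+iM,\qquad f_{\mathbf a}=M^2\qquad\text{on }\mathbb C^* .
$$
Hence $\mathbf a$ belongs to
$$
\mathcal B=\{\mathbf a\in\mathbb R^3:\ f_{\mathbf a}\text{ has no simple zero in }\mathbb C^*\}.
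$$
This set is closed, since simple zeros persist under perturbation. If $\ell\ne|\delta|$, then $a_1^2+a_2^2\neq1$ and
$$
\delta=\frac{2a_3(a_1+ia_2)}{a_1^2+a_2^2-1}. \tag{4.2}
$$

Call a subset of $\mathbb R^3$ *negligible* if its two-dimensional Hausdorff measure is zero. The smooth map (4.2) sends negligible sets to sets of zero area. So it suffices to show that either $W$ is affine in $U$, or $\mathbf a$ lies in a negligible set depending only on $U$.

*Case 1: $1,X,Y$ are linearly dependent.* These functions are real on $\mathbb S$. Hence one of $X,Y$, call it $S$, is nonconstant, and the other is a real affine function of it. Write $U=\alpha S+\beta$ with $\alpha\ne0$, and $\Lambda_{\mathbf a}=b_1S+b_0$. The map $\mathbf a\mapsto(b_1,b_0)\in\mathbb R^2$ is linear and onto. We have $f_{\mathbf a}=\pi(S)$, where
$$
\pi(r)=(\alpha r+\beta)(\bar\alpha r+\bar\beta)-(b_1r+b_0)^2 .
$$
If $\pi$ has no simple root, it is the square of an affine polynomial. Then $M$, and hence $W$, is affine in $U$.

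Otherwise $\pi$ has two simple roots or has degree one. Since $\mathbf a\in\mathcal B$, each root is a critical value or an omitted value of $S$. By Picard's theorem these values form a countable set. Two distinct roots leave at most four choices for $(b_1,b_0)$. In degree one, $b_1=\pm|\alpha|$, and the root leaves at most two choices of $b_0$ for each sign. Thus $\mathbf a$ lies in a fixed countable union of lines.

*Case 2: $1,X,Y$ are linearly independent.* We show in three steps that $\mathcal B$ is negligible.

*Step 1: every line missing the origin meets $\mathcal B$ in a set of length zero.* Write the line as $\mathbf a+r\mathbf b$, $r\in\mathbb R$, with $\mathbf a,\mathbf b$ independent. On the two-sheeted, possibly disconnected, Riemann surface of $\sqrt I$ over $\mathbb C^*$, consider the meromorphic function
$$
\varphi=\frac{\sqrt I-\Lambda_{\mathbf a}}{\Lambda_{\mathbf b}} .
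$$
Its two branches add up to the nonconstant function $-2\Lambda_{\mathbf a}/\Lambda_{\mathbf b}$. So $\varphi$ is nonconstant on some component $\Sigma$. We have
$$
f_{\mathbf a+r\mathbf b}=\Lambda_{\mathbf b}\,(\varphi-r)\,\big(\sqrt I+\Lambda_{\mathbf a+r\mathbf b}\big).
$$
At a point where $\varphi=r$, $d\varphi\ne0$ and $I\Lambda_{\mathbf b}\ne0$, the last factor equals $2\sqrt I$, and the product has a simple zero. Therefore, with countably many exceptions, each $r$ with $\mathbf a+r\mathbf b\in\mathcal B$ is omitted by $\varphi$ on $\Sigma$.

The omitted values form a closed set. Suppose that it contains a compact set $C\subset\mathbb R$ of positive length. The function
$$
h(\xi)=\exp\Big(i\int_C\frac{dr}{r-\xi}\Big)
$$
is holomorphic and nonconstant on the complement of $C$ in the Riemann sphere, and $|h|\le e^\pi$. The elementary symmetric functions of $h\circ\varphi$ over the sheets of $\Sigma$ are bounded and holomorphic on $\mathbb C^*$, hence constant. So $h\circ\varphi$ is constant, which contradicts the open mapping theorem.

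This proves Step 1. By Fubini's theorem, $\mathcal B$ also meets every plane in a negligible set.

*Step 2: the $\mathbf a$ for which $f_{\mathbf a}$ has no zeros form a negligible set.* By Lemma 2.5, such an $f_{\mathbf a}(\eta)$ is a multiple of $\eta^je^{\alpha\eta+\beta/\eta}$ with $j\in\mathbb Z$. These functions are linearly independent for distinct triples $(j,\alpha,\beta)$, as one sees from their growth at $\infty$ and at $0$.

All the $f_{\mathbf a}$ lie in a space of dimension at most six and are real on $\mathbb S$. So the zero-free ones lie on at most six real lines in that space. Since $f_{\mathbf a}$ determines $\mathbf a$ up to sign, the corresponding $\mathbf a$ lie in a real algebraic set of dimension at most one.

*Step 3: the remaining part of $\mathcal B$ is negligible.* For such $\mathbf a$ there is $\eta$ with $f_{\mathbf a}(\eta)=f_{\mathbf a}'(\eta)=0$. For a fixed $\eta$, the first equation confines $\mathbf a$ to two planes. By Step 1, we may therefore disregard any fixed countable set of points $\eta$.

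The set $\mathcal Z=\{\eta:X(\eta),Y(\eta)\in\mathbb R\}$ is a proper real analytic subset of $\mathbb C^*$. It is thus the union of a countable set and countably many regular analytic arcs. We disregard that countable set and the zeros of $I\,(X'Y''-X''Y')$. The latter function does not vanish identically, because $1,X,Y$ are independent.

Cover the remaining points by countably many disks free of these zeros. On each disk, and for each branch of $\sqrt I$, put $\mathbf c=(X,Y,1)^T/\sqrt I$. The vectors $\mathbf c,\mathbf c',\mathbf c''$ are linearly independent, and $f_{\mathbf a}=I(1-\mathbf a\cdot\mathbf c)(1+\mathbf a\cdot\mathbf c)$. So for one of the branches
$$
\mathbf a\cdot\mathbf c(\eta)=1,\qquad\mathbf a\cdot\mathbf c'(\eta)=0 . \tag{4.3}
$$
There are three possibilities.

(i) *The point $\eta$ lies on an arc of $\mathcal Z$.* Along the arc $I>0$, so $\mathbf c$ and its tangential derivative are real. Thus (4.3) defines a real line missing the origin and depending analytically on $\eta$. Parametrize the union of these lines by the position on the arc and the position on the line. By Step 1 and Fubini's theorem, the preimage of $\mathcal B$ has zero area. Its smooth image is negligible.

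(ii) *We have $\mathbf a\cdot\mathbf c''(\eta)=0$.* Together with (4.3), this determines $\mathbf a=\mathbf a(\eta)$ as a holomorphic map into $\mathbb C^3$. This map is either constant or real only on countably many arcs and points. Its real values form a negligible set.

(iii) *We have $\eta\notin\mathcal Z$ and $\mathbf a\cdot\mathbf c''(\eta)\ne0$.* The differential of the left sides of (4.3) with respect to $(\mathbf a,\eta)\in\mathbb R^3\times\mathbb C$ is
$$
(\dot{\mathbf a},\dot\eta)\mapsto\big(\dot{\mathbf a}\cdot\mathbf c,\ \dot{\mathbf a}\cdot\mathbf c'+\dot\eta\,\mathbf a\cdot\mathbf c''\big).
$$
It is onto $\mathbb C^2$, because $X(\eta),Y(\eta),1$ span $\mathbb C$ over $\mathbb R$. These solutions of (4.3) form a real one-dimensional manifold, whose projection to $\mathbb R^3$ is negligible.

Hence $\mathcal B$ is negligible, and the proof is complete. ∎

## 5. Concluding remarks

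A planar Lipschitz rigid body is determined at one frequency by the phaseless far field data of any single channel, with no artificial body. Three strengths always suffice. Two suffice with probability one if the second is drawn from a distribution with a density on $\mathbb C$. One nonzero strength suffices under either separation condition of Theorem 3.5.

We have not decided whether the exceptional set in Theorem 3.4 can be reduced to $\{\tau_1\}$, or whether one nonzero strength suffices for every position of the body and the source. The proofs use two-dimensional complex analysis, and they give no stability estimate.
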